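# Sector-Ring Charger Placement and a Plank Theorem for Gently Bent Planks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the charging model of Wang et al., a charger powers a sector ring of thickness $d_{max}-d_{min}$. We ask whether the curvature of these rings can be exploited. Can rings cover a field when their total thickness is less than its width, which Bang's theorem forbids for straight strips? For a disk of radius $\rho$, they can if $d_{min}<\rho$ is allowed, and we prove that they cannot if every $d_{min}\ge(2+\sqrt2)\rho$. In the latter range, with charging angles of at least $\pi/5$, omnidirectional devices and no obstacles, a heterogeneous set of chargers can power the whole disk if and only if its total thickness is at least $2\rho$. This is twice the bound given by the polynomial plank theorem. More generally, Bang's inequality holds without loss, in every dimension, for bent planks of any shape and sufficiently small curvature, provided the covered convex body is centrally symmetric or has a positively curved $C^2$ boundary. In contrast, we show that thin rings of arbitrarily small curvature beat straight strips when a disk must be covered many times.

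**Index Terms**—Charger placement, Sector ring, Heterogeneity, Plank problem.

## 1 INTRODUCTION

Wireless chargers have a nearest working distance as well as a farthest one. Wang et al. [1] observed this on commodity hardware and modeled the charging area as a sector ring. They place heterogeneous chargers for a known finite set of devices. When devices may lie anywhere in a field, a prior question is whether the available chargers can reach every point of it.

A thin sector ring resembles a bent strip. For straight strips, called *planks*, Bang's theorem [2] says that covering a convex field requires total width at least the width of the field. Rings have more freedom, since one ring can cross a line twice and can follow a round boundary.

We study the problem of *Full-field COverage by Rings (FCOR)*: given a convex field and heterogeneous chargers, decide whether some placement covers the field. In particular, we ask whether curvature ever lowers the total thickness that is needed.

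There are three difficulties. First, replacing each ring by an enclosing plank adds an error per ring, so the resulting bound is void for many thin rings. Second, curvature really does help when the rings are small. Third, the classical weighted-area proof for the disk has no analogue, even for nearly straight rings (Section 6.1).

To handle them, we attach to each ring a convex function that bends at unit rate across the ring. A maximum of their sum minus a paraboloid is an uncovered point, provided it lies inside the field. This reduces the problem to one boundary inequality per ring, independent of the other rings. We obtain the following results.

- For a disk of radius $\rho$ and chargers with $d_{min}\ge(2+\sqrt2)\rho$, total thickness $2\rho$ is necessary (Theorem 4.1). It is also sufficient for charging angles of at least $\pi/5$, omnidirectional devices and no obstacles (Theorem 4.2).
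- For a parallelogram and charging angles of at most $\pi/3$, the total thickness must be at least the width, whatever the radii (Theorem 4.3).
- In $\mathbb R^n$, bent planks of curvature at most $1/(4\omega)$ that cover a centrally symmetric convex body of width $\omega$ have total width at least $\omega$. The same holds for a body with positively curved $C^2$ boundary, with a curvature bound depending on the body (Theorem 5.1).

## 2 RELATED WORK

**Wireless charger placement.** He et al. [3] studied how to power all points of a region with omnidirectional chargers. Dai et al. [4] optimized the placement of sector chargers. Wang et al. [1] added the nearest distance, heterogeneity and obstacles, and gave a $(\frac12-\epsilon)$-approximation for charging utility. These works give no exact condition for covering a field by rings.

**Covering by straight planks.** The plank problem is due to Tarski, and the disk case follows from an area argument of Moese; see the survey [5]. Bang [2] settled all convex bodies by maximizing a quadratic function over sign choices, and Kadets [6] proved an analogue for inradii of convex sets. Recently, Bakaev and Polyanskii [7] studied optimal partial coverings, and Bakaev and Yehudayoff [8] proved A. Bezdek's conjecture on covering a disk with a small hole. In [8] the annulus is the set being covered, and the planks are straight.

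**Covering by nonconvex sets.** Two results are closest to ours. Balitskiy [9] extended Bang's argument to multi-planks, which are thickened polyhedral fans. Glazyrin, Karasev and Polyanskii [10, Corollary 1.7] proved that the unit ball has a point at distance at least $1/k$ from the zero set of any nonzero polynomial of degree $k$. Applied to a product of circles, this shows that annuli covering a disk of radius $\rho$ have total thickness at least $\rho$. That bound charges a circle twice as much as a line, however flat the circle is. We remove the factor two for large circles. To our knowledge, Bang's inequality was not known to hold without loss under any fixed positive bound on curvature.

Our Lemma 4.1 is a continuous version of Bang's maximization. Encoding straight planks by convex potentials is also mentioned in [8]. The volume estimate is the Alexandrov–Bakelman–Pucci contact argument (see [11]). Fitting one shape per covering set inside the field, as in Theorem 4.3, follows [2], [6], [9]. Our contribution is the construction of potentials for bent sets that lose nothing at the boundary.

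## 3 PROBLEM FORMULATION

### 3.1 Network Model and Charging Model

A *field* is a convex body $K$, that is, a compact convex set with nonempty interior. Its *width* is the least distance between two parallel supporting hyperplanes. Fields are planar except in Sections 4.1 and 5.

TABLE 1: Notations

| Symbol | Meaning |
|---|---|
| $s_i$ | $i$-th of $N$ chargers, or its position |
| $r_i,\ R_i$ | Its nearest and farthest distances, $0\le r_i<R_i$ ($d^i_{min},d^i_{max}$ in [1]) |
| $\alpha_i$ | Its charging angle |
| $w_i,\ W$ | Thickness $R_i-r_i$, and total thickness $\sum_i w_i$ |
| $\omega$ | Width of the field |

The *ring* $A_i$ consists of the points $x$ such that $r_i\le|x-s_i|\le R_i$ and $x-s_i$ makes an angle of at most $\alpha_i/2$ with the charger's orientation. A device outside $A_i$ receives nothing from $s_i$. A device inside it receives positive power if the device is omnidirectional and no obstacle is in the way. Obstacles and receiving angles only remove coverage, so all our lower bounds remain valid in their presence.

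### 3.2 Problem Formulation

A point of $K$ is *blind* if it lies in no ring. FCOR asks for positions and orientations such that

$$\textbf{(P1)}\qquad K\subseteq A_1\cup\dots\cup A_N .$$

Some restriction is needed before (P1) can imply $W\ge\omega$.

**Theorem 3.1.** For $0<r<\rho$, there are two omnidirectional chargers with $r_1=r_2=r$ and $W=\rho+r<2\rho$ that cover a disk of radius $\rho$.

*Proof:* Put a charger with radii $r,\rho$ at the center. A charger with radii $r,3r$ at distance $2r$ from the center covers the remaining disk of radius $r$. □

## 4 SOLUTION

We first give a general method for finding blind points. We then apply it to distant chargers, give a matching placement, and treat narrow chargers at any distance.

### 4.1 Blind Point Extraction

**Definition 4.1. Certificate:** Let $K\subset\mathbb R^n$ be a convex body, $A$ a closed set and $p>0$. A *certificate of price $p$* for $A$ is a function $f$ that is $C^1$ near $K$, is convex with Lipschitz gradient on $K$, and satisfies two conditions.

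- **(C1)** For each $x\in A\cap\operatorname{int}K$ there is a unit vector $u$ such that, for all small $\varepsilon>0$,
$$f(x+\varepsilon u)\ge f(x)+\varepsilon\nabla f(x)\cdot u+\varepsilon^2/2 .$$
- **(C2)** For each $x\in\partial K$ and each outer unit normal $\nu$ at $x$, we have $\nabla f(x)\cdot\nu\le p\,x\cdot\nu$.

The choice of origin is immaterial, since a linear function can be added to $f$.

**Lemma 4.1.** If $A_1,\dots,A_N$ have certificates of total price $P<1$, then
$$\operatorname{vol}\Big(K\setminus\bigcup_iA_i\Big)\ge(1-P)^n\operatorname{vol}(K).$$

*Proof:* Let $f_1,\dots,f_N$ be the certificates. Fix $\lambda>1$ with $\lambda P<1$, and put
$$F=\lambda\sum_if_i,\qquad \Psi_y(x)=F(x)+y\cdot x-\tfrac12|x|^2,\qquad T(x)=x-\nabla F(x).$$
Let $E$ be the set of points $x\in\operatorname{int}K$ that maximize $\Psi_{T(x)}$ over $K$. It is relatively closed in $\operatorname{int}K$, and hence measurable.

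First, $E$ avoids every $A_i$. Suppose $x\in E\cap A_i$ and put $y=T(x)$, so that $\nabla\Psi_y(x)=0$. By (C1) for $f_i$ and convexity of the other certificates,
$$\Psi_y(x+\varepsilon u)\ge\Psi_y(x)+(\lambda-1)\varepsilon^2/2 .$$
This contradicts maximality.

Second, $T(E)\supseteq(1-\lambda P)\operatorname{int}K$. Let $y=(1-\lambda P)o$ with $o\in\operatorname{int}K$. By (C2), every boundary point $x$ and outer normal $\nu$ at $x$ satisfy
$$\nabla\Psi_y(x)\cdot\nu\le(1-\lambda P)(o-x)\cdot\nu<0 .$$
At a maximum on the boundary, the gradient would be zero or a positive multiple of an outer normal. Both are excluded. So the maximum is at an interior point $x$, where $y=T(x)$, and $x\in E$.

Third, the Lipschitz map $T$ is differentiable almost everywhere. At such a point of $E$, convexity and maximality give $0\preceq\nabla^2F\preceq I$, so $|\det DT|\le1$. The area formula yields
$$(1-\lambda P)^n\operatorname{vol}(K)\le\operatorname{vol}(T(E))\le\operatorname{vol}(E).$$
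Let $\lambda$ decrease to $1$. □

Our certificates use the convex nondecreasing function $\varphi_{a,w}$ defined by
$$\varphi_{a,w}(a)=0,\qquad \varphi_{a,w}'(t)=\min\{\max\{t-a,0\},w\}.$$
Its slope lies in $[0,w]$, and it equals $(t-a)^2/2$ on $[a,a+w]$.

### 4.2 Lower Bound for Distant Chargers

**Lemma 4.2.** Let $e,\nu$ be unit vectors and $d\ge1+\sqrt2$. Then
$$2\,\frac{(\nu+de)\cdot\nu}{|\nu+de|}\le1+e\cdot\nu. \tag{1}$$

*Proof:* Put $q=e\cdot\nu$. The claim is clear if $1+dq\le0$ or $q=1$, so assume otherwise. We have $|\nu+de|^2=(1+dq)^2+d^2(1-q^2)$. Squaring (1), rearranging and dividing by $d^2(1-q)$ gives the equivalent inequality
$$(3+q)(q+1/d)^2\le(1+q)^3 .$$
Let $\beta=\sqrt2-1$, so that $0<q+1/d\le q+\beta$. Using $\beta^2=1-2\beta$, we find
$$(1+q)^3-(3+q)(q+\beta)^2=(1-q)(6\beta-2+2\beta q).$$
Since $q>-\beta$, the last factor exceeds $10\beta-4>0$. □

**Theorem 4.1.** Let $K$ be a disk of radius $\rho$. Suppose that every charger whose ring meets $K$ is at distance at least $(1+\sqrt2)\rho$ from the center. This holds for every placement if all $r_i\ge(2+\sqrt2)\rho$. If $W<2\rho$, then at least a fraction $(1-W/(2\rho))^2$ of $K$ is blind. In particular, (P1) requires $W\ge2\rho$.

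*Proof:* Scale so that $K$ is the unit disk about the origin, and discard the rings that miss $K$. A remaining ring has $|s_i|\ge r_i-1$, which proves the assertion about $r_i$.

Write $s_i=-de$ with $|e|=1$ and $d\ge1+\sqrt2$. Define the convex function
$$f(x)=\varphi_{r_i,w_i}(|x-s_i|)-\tfrac{w_i}2\,e\cdot x .$$
Condition (C1) holds with equality when we move along the line through $s_i$ and $x$, in a direction that stays in the ring.

At a boundary point $x=\nu$ there is $\theta\in[0,1]$ such that
$$\nabla f(x)\cdot\nu=\frac{w_i}2\left(2\theta\,\frac{(\nu+de)\cdot\nu}{|\nu+de|}-e\cdot\nu\right).$$
The bracket is at most $1$ for $\theta=0$, and also for $\theta=1$ by Lemma 4.2. It is affine in $\theta$, so (C2) holds with price $w_i/2$. Lemma 4.1 completes the proof. □

A centrally symmetric field of width $\omega$ contains a disk of diameter $\omega$. This gives the following corollary.

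**Corollary 4.1.** If $K$ is centrally symmetric and all $r_i\ge(1+1/\sqrt2)\,\omega$, then (P1) requires $W\ge\omega$.

### 4.3 Optimal Placement

**Algorithm 1: Collinear Placement**

**Input:** A disk of radius $\rho$ about the origin, and chargers with $W\ge2\rho$
**Output:** Positions and orientations

1. Sort the chargers so that $r_1\ge r_2\ge\dots\ge r_N$.
2. Fix a unit vector $e$. Set $a_1=-\rho$ and $a_{i+1}=a_i+w_i$.
3. For each $i$ with $a_i<\rho$, place charger $i$ at $(a_i-r_i)e$ with orientation $e$.

**Theorem 4.2.** Suppose there are no obstacles, the devices are omnidirectional, and every charger has $r_i\ge(2+\sqrt2)\rho$ and $\alpha_i\ge\pi/5$. Then the chargers can power all points of a disk of radius $\rho$ if and only if $W\ge2\rho$. In particular, the minimum number of such chargers of thickness $w$ is $\lceil2\rho/w\rceil$.

*Proof:* Necessity is Theorem 4.1. For sufficiency, run Algorithm 1 and let $m$ be the last charger placed. Let $I_i$ be the open disk of radius $r_i$ about $s_i$, and $O_i$ the closed disk of radius $R_i$.

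The disk $I_1$ misses $K$. We have $I_{i+1}\subseteq O_i$, because $r_{i+1}\le R_i$ and both disks end at $a_{i+1}e$ in direction $e$. Finally, $O_m$ is centered on the line $\mathbb Re$ and contains $\pm\rho e$, so it contains $K$.

Given $x\in K$, take the first $i$ with $x\in O_i$. Then $x\notin I_i$, so $r_i\le|x-s_i|\le R_i$. Since $s_i\cdot e<-\rho$, the angle between $x-s_i$ and $e$ is acute. Its sine is at most $\rho/r_i<0.3<\sin(\pi/10)$. Hence $x\in A_i$. □

### 4.4 Narrow Chargers at Any Distance

Let $S_i$ be the sector of radius $1$ with apex at the origin and with the angle and orientation of charger $i$. If $\alpha_i>\pi$, let $S_i$ be the unit disk.

**Lemma 4.3.** If $K\supseteq v+\ell S_i$ for some $v$ and $\ell>0$, then $A_i$ has a certificate of price $w_i/\ell$.

*Proof:* Let $C$ be the convex cone generated by $S_i$, and let $z(x)$ be the point of $C$ nearest to $x-s_i$. Then
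$$|z(x)|=\max_{u\in S_i}u\cdot(x-s_i)$$
is the distance from $x-s_i$ to the polar cone of $C$. It is convex, and its gradient is $z/|z|$ where $z\ne0$. Put
$$f(x)=\varphi_{r_i,w_i}(|z(x)|)+\tfrac{w_i}{\ell}\,v\cdot x .$$
The gradient of the first term is the difference of the projections of $z(x)$ onto the disks of radii $R_i$ and $r_i$ about the origin. It is therefore Lipschitz and lies in $w_iS_i$. Thus $\nabla f(x)\in(w_i/\ell)K$, which gives (C2). On $A_i$ we have $z(x)=x-s_i$, so (C1) holds along rays from $s_i$. □

**Theorem 4.3.** For arbitrary radii, (P1) implies the following.

1. If $K$ is a parallelogram and all $\alpha_i\le\pi/3$, then $W\ge\omega$.
2. If $K$ is a disk of radius $\rho$, then $W\ge\rho$. If moreover all $\alpha_i\le\alpha<\pi$, then $W\ge2\rho\cos(\alpha/2)$.

*Proof:* Combine Lemmas 4.1 and 4.3. In Case 1), $\omega S_i$ has diameter $\omega$. The field is the intersection of two nonparallel strips of width at least $\omega$, so a translate of $\omega S_i$ lies in both.

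In Case 2), a translate of $\rho S_i$ always lies in $K$. If $\alpha_i\le\alpha$, so does the translate of $2\rho\cos(\alpha/2)S_i$ whose apex is on $\partial K$ and whose axis points to the center. □

The first bound cannot be improved, because one sufficiently distant ring of thickness $\omega+\varepsilon$ covers the parallelogram.

## 5 BENT PLANKS OF ARBITRARY SHAPES

We now let planks in $\mathbb R^n$, $n\ge2$, bend in any way, with curvature of either sign.

**Definition 5.1. Bent plank:** A *$\kappa$-bent plank of width $w>0$* in $K$ is a set $\{x\in K: a\le h(x)\le a+w\}$. Here $h$ is $C^2$ with $|\nabla h|=1$ on a neighborhood of $K$, and the operator norm of $\nabla^2h$ is at most $\kappa$ on $K$.

The level sets of $h$ are parallel hypersurfaces whose principal curvatures in $K$ are at most $\kappa$ in absolute value. Straight planks have $\kappa=0$. An annulus centered at $s\notin K$ has $\kappa=1/\operatorname{dist}(s,K)$.

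**Theorem 5.1.** Suppose finitely many $\kappa$-bent planks cover a convex body $K\subset\mathbb R^n$ of width $\omega$. Their total width is at least $\omega$ in each of the following cases.

1. $K$ is centrally symmetric and $\kappa\le1/(4\omega)$.
2. $\partial K$ is $C^2$ with positive principal curvatures and $\kappa\le\kappa_0$, where $\kappa_0>0$ depends only on $K$.

The function $h$ need not be convex. We correct it by a term that vanishes to second order along one normal line.

**Lemma 5.1.** Let $h$ be as in Definition 5.1. Let $m\in K$ and $e=\nabla h(m)$, and let $\nu_0$ be a unit vector with $e\cdot\nu_0>0$. Write points as $x=m+te+z$ with $z\perp\nu_0$. Suppose that for a fixed $\tau<\frac12$, every $x\in K$ has $m+te\in K$ and $\kappa|t|\le\tau$. Put
$$g(x)=\Lambda|z|^2(1+\kappa^2t^2),\qquad\Lambda=\frac{\kappa}{1-2\tau}.$$
Then $g+h$ and $g-h$ are convex on $K$, and
$$|\nabla h(x)-e|\le\kappa|z|\qquad(x\in K). \tag{2}$$

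*Proof:* Differentiating $|\nabla h|^2=1$ gives $\nabla^2h\,\nabla h=0$. So the integral curves of $\nabla h$ are straight, and $\nabla h(m+te)=e$ whenever $m+te\in K$. The bound on $\nabla^2h$ now gives (2).

Take a vector $\xi=\sigma e+\zeta$ with $\zeta\perp\nu_0$, and set $X=|\zeta|$ and $Y=\kappa|\sigma||z|$. Since $\nabla h$ lies in the kernel of $\nabla^2h$, (2) implies
$$|\xi^{\top}\nabla^2h\,\xi|\le\kappa|\xi-\sigma\nabla h|^2\le\kappa(X+Y)^2 .$$
On the other hand,
$$\begin{aligned}\xi^{\top}\nabla^2g\,\xi&=\Lambda\big[2|\zeta|^2(1+\kappa^2t^2)+8\kappa^2t\sigma\,z\cdot\zeta+2\kappa^2\sigma^2|z|^2\big]\\&\ge2\Lambda(X^2+Y^2-4\tau XY)\\&\ge\Lambda(1-2\tau)(X+Y)^2=\kappa(X+Y)^2,\end{aligned}$$
where the last inequality uses $4XY\le(X+Y)^2$. □

**Lemma 5.2.** In the setting of Lemma 5.1, suppose that every $x\in\partial K$ and outer unit normal $\nu$ at $x$ satisfy
$$\frac\omega2\big(|\nabla h(x)\cdot\nu|+\nabla g(x)\cdot\nu\big)\le(x-m)\cdot\nu. \tag{3}$$
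Then the bent plank has a certificate of price $w/\omega$.

*Proof:* The convex function $\psi(t)=\varphi_{a,w}(t)-wt/2$ has slopes in $[-w/2,w/2]$. Put
$$f(x)=\psi(h(x))+\tfrac w2\,g(x)+\tfrac w\omega\,m\cdot x .$$
Writing $\psi$ as the supremum of its tangents expresses $\psi(h)+\frac w2g$ as a supremum of functions $\mu h+\frac w2g+\text{const}$ with $|\mu|\le w/2$. These are convex by Lemma 5.1, so $f$ is convex.

Along the line through $x$ in direction $\nabla h(x)$, the function $h$ has slope $1$, and $g$ is convex. This gives (C1). Condition (C2) follows from (3). □

*Proof of Theorem 5.1:* By Lemmas 4.1 and 5.2, it suffices to find $m$ and $\nu_0$ satisfying (3) for each plank.

*Case 1).* Replace $K$ by its inscribed ball of diameter $\omega$, and scale it to the unit ball about the origin. Then $\omega=2$ and $\kappa\le\frac18$. Take $m=0$, $\nu_0=e$ and $\tau=\frac18$, so that $\Lambda\le\frac16$.

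On the boundary, $\nu=x$ and $t^2+|z|^2=1$. By (2),
$$|\nabla h\cdot x|\le|t|+\kappa|z|^2\le1-\tfrac38|z|^2 .$$
Also,
$$\nabla g\cdot x=\Lambda|z|^2(2+4\kappa^2t^2)\le\tfrac{11}{32}|z|^2 .$$
The sum is at most $1$, which is (3).

*Case 2).* Let $D$ be the diameter of $K$, and assume $\kappa\le1/(2D)$. Below, $b,c,C$ denote positive constants that depend only on $K$, and $C$ may change between occurrences. Boundary points $x,x'$ with normals $\nu,\nu'$ satisfy
$$(x-x')\cdot\nu\ge b|\nu-\nu'|^2,\qquad|x-x'|\le C|\nu-\nu'|. \tag{4}$$
The first holds because $K$ contains a ball of fixed radius $2b$ tangent at $x'$. The second holds because the Gauss map is a $C^1$ diffeomorphism.

We first choose the axis. Let $p(\nu)$ be the boundary point with normal $\nu$. The map $\nu\mapsto p(\nu)-p(-\nu)$ is the inverse Gauss map of $K-K$, whose boundary is also $C^2$ and positively curved. Hence each direction is the direction of exactly one chord from $p(-\nu)$ to $p(\nu)$, and this chord depends continuously on the direction.

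Send $x\in K$ to the midpoint of the chord with direction $\nabla h(x)$. By Brouwer's theorem this map has a fixed point $m$. Its chord has direction $e=\nabla h(m)$, length $L\le D$, and endpoints $p(\pm\nu_0)=m\pm\frac L2e$.

The body lies between the supporting hyperplanes at these endpoints. So $|t|\le L/2$ on $K$, and Lemma 5.1 applies with $\tau=\frac14$ and $\Lambda=2\kappa$. Moreover $L\,e\cdot\nu_0\ge\omega$, which gives
$$e\cdot\nu_0\ge\frac\omega D,\qquad L-\omega\ge L(1-e\cdot\nu_0)\ge\frac\omega2|e-\nu_0|^2. \tag{5}$$

Now let $x\in\partial K$ have normal $\nu$. Reversing the signs of $h,e,\nu_0,t$ leaves (3) unchanged, so assume $e\cdot\nu\ge0$. Put $\delta=|\nu-\nu_0|+|e-\nu_0|$. By (4) and (5),
$$(x-m)\cdot\nu-\frac\omega2\,e\cdot\nu\ \ge\ b|\nu-\nu_0|^2+\frac\omega4|e-\nu_0|^2\,e\cdot\nu\ \ge\ c\,\delta^2. \tag{6}$$
For the last step, if $|\nu-\nu_0|\le\omega/(2D)$, then $e\cdot\nu\ge\omega/(2D)$. Otherwise the first term alone suffices, since $\delta\le4$.

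Let $Z$ be the projection along $e$ onto $\nu_0^\perp$. Its norm is at most $1+D/\omega$. Write $\nu=\sigma e+\zeta$ with $\zeta\perp\nu_0$. Then
$$|\sigma|\le D/\omega,\qquad|\zeta|=|Z(\nu-e)|\le C\delta,\qquad|z|=|Z(x-p(\nu_0))|\le C\delta .$$
It follows that
$$\nabla g\cdot\nu=4\kappa\big[(1+\kappa^2t^2)\,z\cdot\zeta+\kappa^2t\sigma|z|^2\big]\le C\kappa\delta^2 .$$
Next put $\eta=\nabla h(x)-e$. By (2), $|\eta|\le C\kappa\delta$. Since $\nabla h(x)$ and $e$ are unit vectors, $\eta\cdot e=-|\eta|^2/2$. Therefore
$$|\nabla h\cdot\nu|\le e\cdot\nu+\tfrac12|\eta|^2+|\eta|\,|\nu-e|\le e\cdot\nu+C\kappa\delta^2 .$$
The left side of (3) is thus at most $\frac\omega2e\cdot\nu+C\kappa\delta^2$. By (6), inequality (3) holds whenever $\kappa\le\kappa_0:=\min\{1/(2D),\,c/C\}$. □

## 6 DISCUSSION

### 6.1 Multiple Coverage

Power is additive in [1], so saturating a device may take $k$ chargers. Straight planks that cover a disk of radius $\rho$ at least $k$ times have total width at least $2\rho k$. Indeed, the density $\frac1\pi(\rho^2-|x|^2)^{-1/2}$ gives the disk mass $2\rho$ and gives each plank mass at most its width. For rings this conclusion fails, however large their radius.

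**Theorem 6.1.** Let $r\ge\rho$ and $0<w\le\rho^3/(260r^2)$. For some $k$, identical omnidirectional chargers with radii $r$ and $R=r+w$ can cover every point of a disk of radius $\rho$ at least $k$ times with $W<2\rho k$.

*Proof:* Center the disk at the origin. Fix a unit vector $e$, and write a point of the disk as $x=te+z$ with $z\perp e$. A charger at $(a-r)e$ covers $x$ whenever $a$ lies in
$$J_e(x)=\Big[\,t+r-\sqrt{R^2-|z|^2},\ \ t+r-\sqrt{r^2-|z|^2}\,\Big].$$
Since $r\ge|x|$, we have $r-\sqrt{r^2-|z|^2}\le|x|-|t|$. Hence $J_e(x)\subseteq[-\rho-w,|x|]$. As $R\le2r$, its length is
$$\int_r^R\Big(1-\frac{|z|^2}{u^2}\Big)^{-1/2}du\ \ge\ w\Big(1+\frac{|z|^2}{8r^2}\Big).$$

Put $\varepsilon=\rho^2/(65r^2)$ and let $M$ be large. Use two perpendicular directions $e$. For each, choose values of $a$ with spacing $1/M$ on $[-\rho-w,\rho/2]$ and with spacing $1/((1-\varepsilon)M)$ on $[\rho/2,\rho]$.

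A point with $|x|\le\rho/2$ is covered at least $2Mw-O(1)$ times, with an absolute implied constant. For any other point, the two values of $|z|^2$ sum to $|x|^2\ge\rho^2/4$. The number of rings covering it is at least
$$2Mw(1-\varepsilon)\Big(1+\frac{\rho^2}{64r^2}\Big)-O(1)\ \ge\ 2Mw-O(1).$$
So we may take $k=2Mw-O(1)$. The number of chargers is $2M(2\rho+w-\varepsilon\rho/2)+O(1)$. As $M$ grows,
$$W/k\to2\rho+w-\varepsilon\rho/2\le2\rho-\varepsilon\rho/4 .\qquad\square$$

Consequently, no measure on the disk has total mass $2\rho$ while giving each such ring mass at most $w$. Theorem 4.1 therefore has no proof by weighted area.

### 6.2 Finitely Many Devices

Suppose finitely many devices lie in a disk $K$ of radius $\rho$, and every point of $K$ is within distance $\delta$ of one of them. Suppose also that the chargers satisfy the distance assumption of Theorem 4.1 and power all the devices. Discard the rings that miss $K$, and enlarge each other ring to a full annulus widened by $\delta$ on both sides. These annuli cover $K$, so $W+2\delta N\ge2\rho$.

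### 6.3 Remaining Cases

We do not claim that the constant $2+\sqrt2$ or the curvature bound $1/(4\omega)$ is optimal. By Theorems 3.1 and 4.1, the least value of $\min_i r_i/\rho$ that forces $W\ge2\rho$ lies in $[1,2+\sqrt2]$, and we have not determined it. We also do not know whether Theorem 5.1 extends to all convex bodies, for example to triangles.

## 7 CONCLUSION

We asked whether the curvature of sector rings lowers the total thickness needed to cover a field. For a disk, it can when the nearest charging distance is below the radius, and it cannot when that distance is at least $2+\sqrt2$ times the radius. More generally, Bang's inequality survives sufficiently gentle bending without loss on centrally symmetric bodies and on bodies with positively curved $C^2$ boundary. For coverage of high multiplicity, thin rings of any small curvature give a strict saving on the disk.
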